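\documentclass[a4paper,11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\gl}{\lambda}
\newcommand{\gs}{\sigma}
\newcommand{\gve}{\varepsilon}
\newcommand{\ocen}{\omega_{\mathrm{cen}}}
\newcommand{\otree}{\omega_{\mathrm{tree}}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\tO}{\tilde O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\bG}{\mathbf G}
\DeclareMathOperator{\artanh}{artanh}

\title{\sc Community Detection from Graph Distances\\ between Sampled Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
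Bhattacharyya and Bickel proposed to find the communities of a sparse network from its graph distances. We determine how much these distances say about the communities when they are observed only between $n^\gamma$ random vertices and the rest of the network is hidden. Consider the two-block model with edge probabilities $a/n$ and $b/n$, above the Kesten--Stigum threshold, and let $\beta=\log\frac{|a-b|}2/\log\frac{a+b}2$. The best possible accuracy is a step function of $\gamma$. For $\gamma<\min\{1/2,2-2\beta\}$ no method beats guessing, and the distances cannot be told from those of an Erd\H os--R\'enyi graph. For $2-2\beta<\gamma<1/2$ the best accuracy is that of census reconstruction on the limiting branching process, and a spectral method attains it. For $\gamma>1/2$ it is strictly larger and equals the best accuracy available from the entire graph. The algorithms run in polynomial time, and the matching bounds hold for all estimators.
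\end{abstract}

\section{Introduction}
Methods for community detection usually take the edges of a network as their input. Often, however, only a few vertices can be reached, and what can be measured is how far apart they are, as with hop counts between hosts of the Internet. In a graph of bounded average degree, a random sample of $o(\sqrt n)$ vertices spans no edges at all. Its distance matrix is dense, and depends on parts of the graph far from the sample.

Bhattacharyya and Bickel \cite{BB14,BB15} argued that the distance between two typical vertices reflects their communities, and that spectral clustering can exploit this. They also pointed to the cost of computing and storing all $n^2$ distances. The full distance matrix determines the graph, so the information carried by typical distances is best measured on a sample. This sets two goals.
\begin{itemize}
\item \textbf{Algorithmic Goal:} Classify the sampled vertices using only the distances between them.
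\item \textbf{Theoretical Goal:} For each sample size, find the best accuracy that any method can have.
\end{itemize}

\subsection{Algorithms}
The closest earlier methods are the following.
\begin{enumerate}
\item Methods that use the whole graph. Path counts and non-backtracking walks \cite{Mas,MNS18,BLM} detect two communities down to the threshold predicted in \cite{DKMZ}. Belief propagation then gives the optimal accuracy \cite{MNS16,YP}.
\item Spectral clustering of the full distance matrix \cite{BB14,BB15}. The analysis in \cite{BB14} rests on a gap of order $\log n$ between distances within and across communities. In the model considered here there is no such gap \cite[Theorem 3.14]{BJR}, and we do not use that analysis.
\item Spectral clustering of the $n\times n$ matrix that marks all pairs at distance $\gve\log n$ \cite{SM,ABRS}. This reaches the same threshold as the methods in item 1.
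\item Clustering of a sampled distance matrix, by Reittu, Leskel\"a, R\"aty and Fiorucci \cite{RLRF}. They compute heuristically that the gap between mean distances is of order $n^{\beta-1}$. Their simulations suggest that samples of bounded size might suffice.
\item Network tomography. Anandkumar, Hassidim and Kelner \cite{AHK} approximately reconstruct a weighted Erd\H os--R\'enyi graph from measurements between about $n^{5/6}$ random vertices, and show that about $\sqrt n$ are necessary. They do not treat communities.
\end{enumerate}

\subsection{Theoretical Goal}
We work in the stochastic block model with two equally likely communities, and edge probabilities $a/n$ within and $b/n$ across them. Put
\[
\gl=\frac{a+b}2,\qquad \mu=\frac{a-b}2,\qquad \theta=\frac\mu\gl,\qquad \beta=\frac{\log|\mu|}{\log\gl}.
\]
When the whole graph is observed there are two regimes.
\begin{itemize}
\item[(a)] If $\mu^2\le\gl$, no estimator is correlated with the communities \cite{MNS15}.
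\item[(b)] If $\mu^2>\gl$, the best correlation is a constant $\otree>0$, given by a reconstruction problem on a branching process \cite{MNS16,YP}.
\end{itemize}
We ask what becomes of regime (b) when only the distances between $n^\gamma$ random vertices are observed.

\subsection{Contributions and Outline of the Paper}
The overlap, which is our measure of correlation, and the constants $\ocen$ and $\otree$ are defined in Section \ref{sec_prel}.

\begin{theorem}\label{thm_main}
Let $a,b>0$ and $\mu^2>\gl$, and put
\[
\gamma^*=\min\{1/2,\;2-2\beta\}.
\]
Suppose that the data are the graph distances between $\lceil n^\gamma\rceil$ random vertices, where $0<\gamma\le1$. As $n\to\infty$, the supremum of the overlap over all estimators converges to
\[
\begin{cases}
0&\text{if }\gamma<\gamma^*,\\
\ocen&\text{if }\gamma^*<\gamma<1/2,\\
\otree&\text{if }\gamma>1/2.
\end{cases}
\]
Here $0<\ocen<\otree$. For every $\zeta>0$, some polynomial-time estimator comes within $\zeta$ of the limit.
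\end{theorem}

The middle regime exists exactly when $(a-b)^4>2(a+b)^3$. In it the communities can be detected although the data contain far too few bits to describe the graph. When $(a-b)^4\le 2(a+b)^3$, the distances pass at $\gamma=1/2$ from being useless to being as good as the whole graph. In all cases a polynomially large sample is necessary.

Section \ref{sec_prel} contains the definitions and the known results that we use. The algorithms are in Section \ref{sec_algo}. Section \ref{sec_theory} splits Theorem \ref{thm_main} into four statements, sketches their proofs and then gives the details. Section \ref{sec_appl} works out some examples, and Section \ref{sec_con} lists what remains open. The branching process lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec_prel}
We write $d(u,v)$ for graph distance, and $B_t(v)$ and $S_t(v)$ for the ball and sphere of radius $t$ around $v$. Throughout,
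\[
T=\log n/\log\gl,\qquad h=\lfloor T/2\rfloor .
\]
An event holds \emph{whp} if its probability tends to 1. It holds \emph{with overwhelming probability} if its probability is $1-O(n^{-K})$ for every $K$. We write $\xi\lesssim y$, or $\xi=\tO(y)$, if $|\xi|\le y(\log n)^C$ with overwhelming probability, uniformly in the indices involved. Constants $C$ do not depend on $n$. The operator norm is $\|\cdot\|$, and $\circ$ is the entrywise product.

\subsection{Model for Community Detection}
\begin{definition}
The graph $G$ has $n$ vertices with independent uniform labels $\gs_v\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge independently with probability $(\gl+\mu\gs_u\gs_v)/n$. The \textbf{sample} $u_1,\dots,u_m$, with $m=\lceil n^\gamma\rceil$, consists of independent uniform vertices, independent of $(G,\gs)$. The \textbf{sampled distance matrix} is $D=[d(u_i,u_j)]_{i,j=1}^m$, with $\infty$ allowed as an entry.
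\end{definition}

An \emph{estimator} $\hat\gs\in\{\pm1\}^m$ is a possibly randomized function of $D$. It may depend on $n,a,b,\gamma$. Its \emph{overlap} is
\[
\ov(\hat\gs)=\E\Big|\frac1m\sum_{i=1}^m\hat\gs_i\gs_{u_i}\Big| .
\]
Unless stated otherwise we assume $a,b>0$ and $\mu^2>\gl$. Then $\gl>|\mu|>1$ and $1/2<\beta<1$. If $\gamma<1/2$, the sampled vertices are distinct whp.

\subsection{Multi-type Branching Process}
Let $\cT$ be the Galton--Watson tree with root $o$ and $\mathrm{Poi}(\gl)$ offspring. The root has a uniform label. Each child independently copies the label of its parent with probability $(1+\theta)/2$, and takes the other label otherwise. In $G$ as well as in $\cT$, put
\[
Z_t(v)=|S_t(v)|,\quad M_t(v)=\sum_{x\in S_t(v)}\gs_x,\quad W_t(v)=\gl^{-t}Z_t(v),\quad Y_t(v)=\mu^{-t}M_t(v).
\]
We omit the argument $o$. The pair $(Z_t,M_t)$ is the \emph{census} of generation $t$: it gives the number of vertices with each label.

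The martingales $W_t$ and $Y_t$ have increments of $L^p$ norm $O(\gl^{-t/2})$ and $O(\gl^{t/2}|\mu|^{-t})$. They converge almost surely and in every $L^p$ to limits $W$ and $Y$, and $W>0$ almost surely on survival \cite{KS}. Since the root can have any number of children, $W$ is unbounded. Direct computation gives
\begin{equation}\label{eq_moments}
\E W=1,\qquad \E Y^2=\frac{\mu^2}{\mu^2-\gl},\qquad \E[\gs_oY\mid\cT]=W,
\end{equation}
where conditioning on $\cT$ refers to the tree without its labels. Reversing all labels preserves the law, fixes $W$ and changes the sign of $Y$.

\begin{definition}
The \textbf{census overlap} and the \textbf{tree overlap} are
\[
\ocen=\E\big|\E[\gs_o\mid W,Y]\big|,\qquad
\otree=\lim_{t\to\infty}\E\big|\E[\gs_o\mid \cT,(\gs_x)_{x\in S_t(o)}]\big| .
\]
\end{definition}
See \cite{MP} for these two kinds of reconstruction on trees.

\subsection{Known Results for Stochastic Block Model}
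\begin{theorem}[{\cite[Proposition 31]{BLM}}; see also \cite{MNS15}]\label{thm_couple}
Let $\kappa<1/2$. There is $c>0$ such that, for $r\le\kappa T$, the labeled ball of radius $r$ around a uniform vertex of $G$ is within total variation $O(n^{-c})$ of the first $r$ generations of $\cT$.
\end{theorem}
We also use the standard version for fixed $r$: the balls around finitely many uniform vertices converge jointly to independent copies. In particular, averages over $G$ of bounded functions of these balls converge in probability.

\begin{theorem}[{\cite[Theorems 7 and 10]{SM}}]\label{thm_SM}
Let $0<\gve<1/12$ and $\ell=\lfloor\gve T\rfloor$. Whp the two largest absolute eigenvalues of the $n\times n$ matrix $[\one\{d(u,v)=\ell\}]$ are $\Theta(\gl^\ell)$ and $\Theta(|\mu|^\ell)$, and the others are at most $\gl^{\ell/2}(\log n)^C$. The first two eigenvectors are asymptotically parallel to $(Z_\ell(v))_v$ and $(M_\ell(v))_v$.
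\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{YP}}]\label{thm_YP}
Fix a symmetric channel with input in $\{\pm1\}$ whose output is not independent of its input. Pass the labels in generation $t$ of $\cT$ through independent copies of it. Let $H_t$ be the conditional mean of $\gs_o$ given the outputs and the first $t$ generations of the unlabeled tree. Then $\E|H_t|\to\otree$.
\end{theorem}

\section{Algorithm}\label{sec_algo}
There is one algorithm for each regime in which detection is possible. Each ends by applying a fixed rule $f$ with values in $[-1,1]$. The rule, and the radius $r$ in Algorithm 2, depend only on $a,b,\gamma,\zeta$. They are chosen in the proofs.

\textbf{Algorithm 1} (for $2-2\beta<\gamma<1/2$). Fix an integer $q\ge1$ so large that
\begin{equation}\label{eq_delta}
\delta=\frac{1-\beta}{q+1/2-\beta}\qquad\text{satisfies}\qquad 2(1-\beta+\beta\delta)<\gamma .
\end{equation}
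Put $\ell=\lfloor(1-\delta)T\rfloor$, $\nu_1=n^{-1}\sum_{j=1}^\ell\gl^j$ and $\nu_2=n^{-1}\sum_{j=1}^\ell\mu^j$.
\begin{enumerate}
\item Form the $m\times m$ matrix $A=[\one\{D_{ij}\le\ell\}]$.
\item Put $\hat W=A\one/(m\nu_1)$.
\item Let $\hat Y$ be an eigenvector for the $(q+1)$st largest absolute eigenvalue of $A$, with $\|\hat Y\|^2=m\E Y^2$.
\item Draw independent signs $\hat\gs_i$ with means $f(\hat W_i,\hat Y_i)$.
\end{enumerate}

\textbf{Algorithm 2} (for $\gamma>1/2$). Fix $0<\gve<1/12$ with $1/2+4\gve<\gamma$. Put
\[
m_1=\lceil n^{1/2+4\gve}\rceil,\quad R=\lfloor(\tfrac12-3\gve)T\rfloor,\quad L=\lfloor(1-2\gve)T\rfloor,\quad s=\lceil3/\gve\rceil,\quad k=s^3,
\]
and $U=\{u_1,\dots,u_{m_1}\}$. Call a vertex of $\cT$ a \emph{hub} if its removal leaves at least $k$ infinite components.
\begin{enumerate}
\item List the $k$-subsets $K$ of $U$ in which every two vertices are at distance exactly $2R$.
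\item For listed sets $K,K'$ and each $i$, put
\[
\hat d(K,K')=\max_{v\in K,\,v'\in K'}d(v,v')-2R,\qquad \hat d(u_i,K)=\max_{v\in K}d(u_i,v)-R .
\]
Identify $K$ with $K'$ when $\hat d(K,K')=0$.
\item On the resulting classes form the matrix $[\one\{\hat d(K,K')=\lfloor\gve T\rfloor\}]$. Let $\hat Y$ be an eigenvector for its second largest absolute eigenvalue, with $\|\hat Y\|^2=n\E[Y^2\one\{o\text{ is a hub}\}]$.
\item For $i>m_1$, let $O_r(u_i)$ be the finite metric space, rooted at $u_i$, formed by $u_i$ and the classes within $\hat d$-distance $r$ of it. Mark each class with its value of $\hat Y$. Draw independent signs $\hat\gs_i$ with means $f(O_r(u_i))$. Choose the first $m_1=o(m)$ signs arbitrarily.
\end{enumerate}
If a step is not well defined, the output is arbitrary. We add two remarks.
\begin{itemize}
\item[(a)] Algorithm 1 skips the $q$ leading eigenvectors. They describe how fast the neighborhoods of the sampled vertices grow, and are asymptotically orthogonal to the labels.
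\item[(b)] Each class in Algorithm 2 turns out to stand for a vertex of $G$, usually a hidden one, and $\hat d$ is the true distance at the scales used. Step 1 takes time $O(n^k)$.
\end{itemize}

\section{Theory}\label{sec_theory}
The analysis has two parts.
\begin{itemize}
\item[I.] Upper bounds on the overlap of every estimator.
\item[II.] Matching guarantees for the two algorithms.
\end{itemize}
Theorem \ref{thm_main} is the combination of Theorems \ref{thm_zero}--\ref{thm_alg2} and Lemma \ref{lm_strict}.

\subsection{Results of Part I}
\begin{theorem}\label{thm_zero}
Let $\gamma<\gamma^*$. Let $D^0$ be the sampled distance matrix of the Erd\H os--R\'enyi graph $G(n,\gl/n)$, and let $\xi$ be an independent uniform sign. The total variation distance between $(D,\gs_{u_1}\gs_{u_2})$ and $(D^0,\xi)$ tends to $0$. Consequently $\sup_{\hat\gs}\ov(\hat\gs)\to0$.
\end{theorem}

\begin{theorem}\label{thm_upper}
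If $\gamma<1/2$, then $\limsup_n\sup_{\hat\gs}\ov(\hat\gs)\le\ocen$. For every $\gamma$ the same holds with $\otree$, even for estimators that see $G$ and the sample.
\end{theorem}
The bound by $\otree$ is due to \cite{MNS16}; it comes out of the same argument as the first bound.

\subsubsection{Sketch of Analysis of Part I}
The matrix $D$ is determined by balls of about $\sqrt n$ vertices around the sample. We generate them from independent branching processes whose particles carry random indices, a device used for distances in \cite{BR}. Two particles are the same vertex when both index and label agree. So the labels enter only through the products $\gs_x\gs_y$ over pairs with equal index. An expansion over cycles, in the spirit of information percolation \cite{AB,PW}, shows that these products are nearly uniform when $\sum\theta^{2d(x,y)}=o(n)$, the sum being over pairs in a common tree. This sum is about $m\max\{n^{1/2},n^{2\beta-1}\}$, which produces both terms in $\gamma^*$.

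For Theorem \ref{thm_upper}, the shortest paths between $m\ll\sqrt n$ vertices miss the neighborhood of a further random vertex. Then $D$ depends on that neighborhood only through the census of its boundary.

\subsection{Results of Part II}
\begin{theorem}\label{thm_alg1}
Let $2-2\beta<\gamma<1/2$ and $\zeta>0$. For a suitable $f$, Algorithm 1 has $\liminf_n\ov(\hat\gs)\ge\ocen-\zeta$.
\end{theorem}

\begin{theorem}\label{thm_alg2}
Let $\gamma>1/2$ and $\zeta>0$. For suitable $r$ and $f$, Algorithm 2 has $\liminf_n\ov(\hat\gs)\ge\otree-\zeta$.
\end{theorem}

\subsubsection{Sketch of Proof of Part II}
For Theorem \ref{thm_alg1} we show that $A$ is within $\sqrt m\,n^{o(1)}$, in operator norm, of the matrix with entries
\[
1-\exp\big(-\nu_1W_h(u)W_h(v)-\nu_2Y_h(u)Y_h(v)\big).
\]
The term in $Y_h$ gives an eigenvalue of about $mn^{\beta-1}$, which exceeds $\sqrt m$ when $\gamma>2-2\beta$. The difficulty is that the entries of $A$ are dependent. We use Chen's identity for the Poisson law \cite{Chen} to write the error in terms of compensated sums over the middle edges of shortest paths. A decoupling inequality, Lemma \ref{lm_dec}, bounds these sums.

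For Theorem \ref{thm_alg2} we show that every set listed by Algorithm 2 has a true center in $G$, and that distances between centers can be read from $D$. The centers form a positive fraction of the vertices. Theorem \ref{thm_SM} recovers $Y_h$ on them, and Theorem \ref{thm_YP} shows that this information suffices for the optimal overlap.

\subsection{Branching Process Results}
The next four lemmas are proved in Appendices A1--A4.

\begin{lemma}\label{lm_growth}
The following hold for all vertices $u,v$ of $G$. Parts (a), (b) and (d) need only $a,b>0$ and $\gl>1$.
\begin{itemize}
\item[(a)] $|B_t(v)|\lesssim\gl^t$ for all $t$.
\item[(b)] If $|B_t(v)|\le n^{2/3}$, then $|Z_{t+1}(v)-\gl Z_t(v)|+|M_{t+1}(v)-\mu M_t(v)|\lesssim Z_t(v)^{1/2}$.
\item[(c)] For $t\le h$, $Z_t(v)=\gl^tW_h(v)+\tO(\gl^{t/2})$ and $M_t(v)=\mu^tY_h(v)+\tO(\gl^{t/2})$. In particular $W_t(v),Y_t(v)\lesssim1$.
\item[(d)] Fix $0<\eta<1/10$. Let $\tau(v)$ be the first $t$ with $Z_t(v)=0$ or $Z_t(v)\ge n^\eta$. With overwhelming probability,
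\[
|B_{\tau(v)}(v)|\le Cn^\eta,\qquad |B_{\tau(v)+h+1}(v)|\le Cn^{1/2+\eta},
\]
and $d(u,v)\le\tau(u)+\tau(v)+2h+1$ whenever $S_{\tau(u)}(u)$ and $S_{\tau(v)}(v)$ are nonempty. The first bound also holds at the root of $\cT$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm_local}
For a uniform vertex $v$ and every $p\ge1$,
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\E\big[|W_h(v)-W_t(v)|^p+|Y_h(v)-Y_t(v)|^p\big]=0 .
\]
If $g$ is continuous and of polynomial growth, the average of $g(\gs_v,W_h(v),Y_h(v))$, over all vertices or over the sample, tends in probability to $\E g(\gs_o,W,Y)$.
\end{lemma}

\begin{lemma}\label{lm_census}
In $\cT$, $\E\big|\E[\gs_o\mid Z_r,M_r]\big|\to\ocen$ as $r\to\infty$.
\end{lemma}

\begin{lemma}\label{lm_strict}
$0<\ocen<\otree$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm_zero} and Theorem \ref{thm_upper}}
\subsubsection{Proof of Theorem \ref{thm_zero}}
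Fix $0<\eta<1/10$ with $\gamma+3\eta<\gamma^*$. Steps 1--3 apply both to $G$ and to the case $\theta=0$ with the same $\gl$. In that case the graph is $G(n,\gl/n)$ and is independent of the labels.

\emph{Step 1: a subgraph that determines $D$.} Let $H$ consist of the sample and all edges with an end in $\bigcup_iB_{\tau(u_i)+h}(u_i)$. We consider $H$ up to isomorphisms that fix each $u_i$. If $S_{\tau(u_i)}(u_i)$ is empty, $H$ contains the whole component of $u_i$. For two sampled vertices with nonempty spheres, Lemma \ref{lm_growth}(d) shows that $H$ contains a shortest path between them. So whp $D$ is the distance matrix of the sample in $H$, and $H$ has at most $n^{1-\eta}$ vertices. It is enough to compare the laws of $(H,\gs_{u_1}\gs_{u_2})$.

To \emph{process} a vertex is to reveal all its edges and the labels of its neighbors. We expose $H$ in two stages. First we process each $B_{\tau(u_i)-1}(u_i)$ in breadth-first order. Then we perform $h+1$ rounds, each of which processes all vertices that were found but unprocessed at its start.

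\emph{Step 2: equal class sizes.} Let $n'=\lfloor n/2\rfloor$. The \emph{balanced model} has vertex set $[n']\times\{\pm1\}$, and the second coordinate is the label. Two vertices $x,y$ are joined by a Poisson number of edges with mean $\gl(1+\theta\gs_x\gs_y)/(2n')$, and multiplicities are ignored.

In the original model, condition on the class sizes, which whp are $n/2+O(\sqrt n\log n)$. In both models, name the vertices in order of discovery, breaking ties at random, and stop if more than $n^{1-\eta}$ are found. Compare one processing step given the same history. The edges to vertices already found have laws within total variation $O(1/n)$. The numbers of new neighbors of each label are independent binomials. These are within total variation $O(1/n)$ of Poisson variables, whose means are of order 1 and differ between the models by $O(n^{-1/2}\log n)$.

So each step has squared Hellinger distance $O(n^{-1}\log^2n)$, and the same holds for drawing each $u_i$. Over $O(n^{1-\eta})$ steps the total is $o(1)$. We may therefore work in the balanced model.

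\emph{Step 3: construction from a forest.} Take $m$ independent labeled copies of $\cT$, with roots $o_1,\dots,o_m$. Give each particle an independent uniform \emph{index} in $[n']$. Its \emph{position} is the pair (index, label). The positions of the children of a particle form a Poisson process with exactly the edge intensities of the balanced model.

Let $u_i$ be the position of $o_i$. Represent each vertex by the particle through which it is first found. To process a vertex, join it to the positions of the children of its representative, ignoring itself and all processed vertices. The offspring of a particle are inspected at most once, so this generates $H$ and its labels with the correct law.

Let $\tau_i$ be the stopping time of Lemma \ref{lm_growth}(d) for the $i$th tree, and call generations $0,\dots,\tau_i$ its \emph{top}. Whp the tops contain at most $Cmn^\eta=o(\sqrt n)$ particles, all with distinct indices. On this event the first stage reproduces the tops, and $\tau(u_i)=\tau_i$. The second stage then uses only the forest $\cF$ obtained by cutting the $i$th tree after generation $\tau_i+h+1$.

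Define
\[
\mathcal O=\big(\gs_{o_1}\gs_{o_2};\ \gs_x\gs_y\text{ for all }x,y\in\cF\text{ with equal index}\big).
\]
Whp $(H,\gs_{u_1}\gs_{u_2})$ is a function of the unlabeled forest $\cF$, the indices and $\mathcal O$. Neither this function nor the law of $\cF$ and the indices depends on $\theta$. Given $\cF$ and the indices, $\mathcal O$ takes values in a group of sign vectors, and it is uniform on that group when $\theta=0$. It remains to show that it is nearly uniform for our $\theta$.

\emph{Step 4: expansion over cycles.} Enlarge $\cF$ to a graph $\cF^+$ as follows. For each index add a node joined to all particles with that index. Add one more node $*$ joined to $o_1$ and $o_2$. Give a subgraph of $\cF^+$ the weight $\theta^{2j}$ if it has $j$ edges in $\cF$.

The characters of $\mathcal O$ are the products $\prod_{x\in S}\gs_x$, where $S$ is a symmetric difference of pairs that occur in $\mathcal O$. Such a product has mean zero unless $S$ meets every tree in an even number of particles. In that case its mean is $\theta^{|J|}$, where $J$ is the unique edge set in $\cF$ whose vertices of odd degree are those of $S$. This $J$ extends, by added edges, to a subgraph of $\cF^+$ with all degrees even. Different sets $S$ give different subgraphs.

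Every even subgraph is an edge-disjoint union of cycles. Let $\Xi$ be the total weight of the cycles of $\cF^+$. By Parseval's identity, given $\cF$ and the indices,
\begin{equation}\label{eq_chi}
\chi^2(\mathcal O\,\|\,\text{uniform})\le\prod_{\text{cycles }c}(1+\text{weight}(c))-1\le e^\Xi-1 .
\end{equation}

For $z\in\cF$ let $Q_z=\sum_x\theta^{2d(z,x)}$, summed over $z$ and its descendants in $\cF$. Put $Q=\sum_zQ_z^2$. Splitting a path at its highest vertex shows that the directed paths of $\cF$ have total weight at most $Q$. Also $Q_{o_1}Q_{o_2}\le Q$.

Every cycle passes through some number $j\ge1$ of index nodes. If it avoids $*$, it consists of $j$ disjoint paths of $\cF$ linked by these nodes. Otherwise it consists of $j-1$ such paths, a path from $o_1$ and a path from $o_2$. In both cases its presence requires $j$ disjoint pairs of particles to have equal indices. Hence
\begin{equation}\label{eq_Xi}
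\E[\Xi\mid\cF]\le2\sum_{j\ge1}(Q/n')^j .
\end{equation}

\emph{Step 5: the size of $Q$.} Condition on the tops, each of size at most $Cn^\eta$, and put $g=\max\{1,\gl\theta^2\}$. In $\cT$ we have $\E Z_j^2\le C\gl^{2j}$. By Minkowski's inequality, a particle $z$ in generation $\tau_i+j$ of tree $i$ has $\E Q_z^2\le Ch^2g^{2(h-j)}$. For each $0\le j\le h+1$, the expected number of these particles over all trees is at most $Cmn^\eta\gl^j$. A particle in a top has $\E Q_z^2\le Cn^{2\eta}h^2g^{2h}$.

Since $\gl\theta^2=\gl^{2\beta-1}$, we obtain
\[
\E Q\le Cmn^{3\eta}h^3\max\{\gl,g^2\}^h\le Ch^3n^{\gamma+3\eta}\max\{n^{1/2},n^{2\beta-1}\}=o(n).
\]
By \eqref{eq_Xi}, $\Xi\to0$ in probability. By \eqref{eq_chi}, so does the conditional total variation distance between $\mathcal O$ and the uniform law. This proves the first assertion.

Finally, the sample is exchangeable, so uniformly over estimators
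\[
\ov(\hat\gs)^2\le\frac1m+\max_{i\ne j}\big|\E[\hat\gs_i\hat\gs_j\gs_{u_i}\gs_{u_j}]\big|=o(1).\tag*{$\square$}
\]

\subsubsection{Proof of Theorem \ref{thm_upper}}
Fix integers $r,k\ge1$. An average over $[m]$ is the mean of the averages over its $k$-subsets. By exchangeability, it suffices to bound $\E|k^{-1}\sum_{i\le k}\hat\gs_i\gs_{u_i}|$ uniformly over estimators. Let $G'$ be $G$ with $\bigcup_{i\le k}B_{r-1}(u_i)$ removed, and let $N$ be the number of removed vertices.

Let $\gamma<1/2$, and take $0<\eta<\min\{1/10,1-2\gamma\}$. Fix a shortest path for every connected pair of vertices of $G$. By Lemma \ref{lm_growth}(d), whp all these paths have length at most $Cn^\eta$. For $i\le k$, consider the sampled vertices other than $u_i$ and the paths between them. The $2r$-neighborhood of this set has $\tO(m^2n^\eta)=o(n)$ vertices, and $u_i$ is uniform and independent of it.

So whp the balls $B_r(u_i)$, $i\le k$, are disjoint, and each is met only by those chosen paths between sampled vertices that end at its center. For distinct $i,i'\le k$ and $j,j'>k$, it follows that
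\begin{gather*}
D_{jj'}=d_{G'}(u_j,u_{j'}),\qquad D_{ij}=r+d_{G'}(S_r(u_i),u_j),\\
D_{ii'}=2r+d_{G'}(S_r(u_i),S_r(u_{i'})).
\end{gather*}

Process the removed vertices. Up to total variation $o(1)$, this reveals $k$ independent copies of the first $r$ generations of $\cT$. The labels outside the balls are then independent, each with bias $O(N/n)$. Replacing them by uniform labels costs $O(N/\sqrt n)$ in total variation. Given the labels, the edges of $G'$ have their original law, and whp the other sampled vertices lie outside the balls.

Thus, up to an event of probability $o(1)$, we can write
\[
\hat\gs_i=g_i(\mathcal C,N,\Upsilon),\qquad i\le k .
\]
Here $\mathcal C$ lists the $k$ censuses at generation $r$, and $\Upsilon$ is independent of the $k$ trees. Given $\mathcal C$, the root labels are independent, with means $H_i$ distributed as $\E[\gs_o\mid Z_r,M_r]$. By Hoeffding's inequality, for each fixed integer $N_0$,
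\[
\Pr\Big[\Big|\frac1k\sum_{i\le k}g_i(\mathcal C,N_0,\Upsilon)(\gs_{u_i}-H_i)\Big|>k^{-1/4}\Big]\le2e^{-\sqrt k/2}.
\]
Also $\Pr[N>k^2]\le C_r/k$. A union bound over $N_0\le k^2$ gives
\[
\limsup_n\sup_{\hat\gs}\ov(\hat\gs)\le\E|H_1|+k^{-1/4}+2k^2e^{-\sqrt k/2}+C_r/k .
\]
Let $k\to\infty$, then $r\to\infty$, and apply Lemma \ref{lm_census}.

For the second assertion, let $\mathcal C$ contain the $k$ trees and the labels in their last generations. Up to total variation $o(1)$, all of $G$ and the sample can be generated from $\mathcal C$ and independent randomness. The same calculation gives $\otree$.\hfill$\square$

\subsection{Perturbation Theory of Linear Operators}
\begin{lemma}\label{lm_pert}
Consider a sequence of symmetric matrices $F+\kappa yy^T+E$, with $\|y\|=1$ and $\|E\|=o(|\kappa|)$. Suppose that $F$ is symmetric of rank $q$, that its nonzero absolute eigenvalues divided by $|\kappa|$ tend to infinity, and that the projection of $y$ on its range is $o(1)$. Then a unit eigenvector for the $(q+1)$st largest absolute eigenvalue is $\pm y+o(1)$.
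\end{lemma}
\begin{proof}
Replace $y$ by its normalized projection on the kernel of $F$. This changes $E$ by $o(|\kappa|)$. Now $\kappa$ is a simple eigenvalue of $F+\kappa yy^T$, at distance at least $|\kappa|$ from the others. Apply Weyl's inequality and the Davis--Kahan theorem \cite{DK}.
\end{proof}

Let $\bG$ be a multigraph on $n$ vertices with an independent $\mathrm{Poi}(p_e)$ number of edges at each pair $e$, where $p_e\le C/n$. A sum over $e\in\bG$ runs over individual edges, and $\bG-e$ removes one edge. A function $\phi$ of a multigraph has \emph{certificates of size $K$} if every multigraph $H$ has a set $c(H)$ of at most $K$ edges such that deleting any set of edges outside $c(H)$ leaves $\phi$ unchanged.

\begin{lemma}\label{lm_dec}
Let $m\le n$. For each pair $e$, let $F_e$ map multigraphs to $m\times m$ matrices. Suppose that each entry of $F_e$ takes values in $[0,1]$ and has certificates of size $K\le\log^2n$. Put
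\[
\Delta=\sum_{e\in\bG}F_e(\bG-e)-\sum_ep_eF_e(\bG).
\]
Let $\rho$ be the maximum, over $H\subseteq\bG$, of
\[
\Big\|\sum_ep_eF_e(H)F_e(H)^T\Big\|^{1/2}+\Big\|\sum_ep_eF_e(H)^TF_e(H)\Big\|^{1/2}+\max_e\|F_e(H)\| .
\]
For every $\eta>0$ and all large $n$, $\E\|\Delta\|\le n^\eta(\E\rho+1)$.
\end{lemma}
The proof deletes a small random set of edges, which creates independence, and then undoes the deletion by Richardson extrapolation. Smoothness in a small parameter is used to bound norms, in a different way, in \cite{CGTV}.

\begin{proof}
For $0\le t\le1/2$, let $H_t$ be obtained from $H$ by deleting each edge independently with probability $t$. For $t>0$ put
\[
\Delta_t=\frac1t\sum_{e\in\bG\setminus\bG_t}F_e(\bG_t)-\sum_ep_eF_e(\bG_t).
\]
The deleted edges form a Poisson multigraph with intensities $tp_e$, independent of $\bG_t$.

We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}. For independent centered $m\times m$ matrices $X_i$ with $\|X_i\|\le B$, it gives $\E\|\sum X_i\|\le C(\sqrt{V}+B)\log(2m)$, where $V=\max\{\|\sum\E X_iX_i^T\|,\|\sum\E X_i^TX_i\|\}$. Apply it given $\bG_t$, writing Poisson variables as limits of binomials. We get
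\begin{equation}\label{eq_bern}
\E\|\Delta_t\|\le Ct^{-1}\log n\;\E\rho .
\end{equation}
Let $\bar F_e(H,t)=\E F_e(H_t)$. Then
\[
\Phi(t):=\E[\Delta_t\mid\bG]=\sum_{e\in\bG}\bar F_e(\bG-e,t)-\sum_ep_e\bar F_e(\bG,t)
\]
is a polynomial in $t$ whose value at $0$ is $\Delta$.

We next bound its derivatives. Let $\phi$ be an entry of some $F_e$. For a set $S$ of edges of $H$, put $\nabla_S\phi(H)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\phi(H-J)$. Differentiation gives
\[
\frac{d^r}{dt^r}\E\phi(H_t)=\frac{r!}{(1-t)^r}\,\E\sum_{S\subseteq H_t,\ |S|=r}\nabla_S\phi(H_t).
\]
Suppose that $\nabla_S\phi(H)\neq0$ and $S'\subsetneq S$. Then $S\setminus S'$ meets $\bigcup_{J\subseteq S'}c(H-J)$. Otherwise deleting edges of $S\setminus S'$ would never affect $\phi$, and the alternating sum would vanish. So $S$ can be built one edge at a time, with at most $2^iK$ choices after $i$ edges. There are thus at most $C_rK^r$ such sets of size $r$, and each has $|\nabla_S\phi|\le2^r$. It follows that
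\[
\sup_{t\le1/2}\|\Phi^{(r)}(t)\|\le C_rK^r\,n\,(|E(\bG)|+n).
\]
Take $t=n^{-\eta/2}$ and $r=\lceil6/\eta\rceil$. The finite difference $\sum_{i=0}^r(-1)^i\binom ri\Phi(it)$ has norm at most $t^r\sup\|\Phi^{(r)}\|$, whose expectation is $o(1)$. By Jensen's inequality, $\E\|\Delta\|\le2^r\max_{1\le i\le r}\E\|\Delta_{it}\|+o(1)$. Now use \eqref{eq_bern}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_alg1}}
Given the labels, $G$ is the simple graph underlying a Poisson multigraph $\bG$ with
\[
p_{xy}=-\log\Big(1-\frac{\gl+\mu\gs_x\gs_y}n\Big)=\frac{\gl'+\mu'\gs_x\gs_y}n ,
\]
where $\gl'=\gl+O(1/n)$ and $\mu'=\mu+O(1/n)$. Distances in $\bG$ and $G$ agree. We assume that the sampled vertices are distinct, and index matrices by them. Powers and exponentials of matrices and vectors are entrywise. We write $B\approx B'$ if, for every $\eta>0$, whp $\|B-B'\|\le\sqrt m\,n^\eta$, simultaneously for all indices involved.

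\emph{Step 1: an exact identity.} For $1\le j\le\ell$, put $r=\lfloor(j-1)/2\rfloor$ and $r'=j-1-r$. Both are at most $h$. Note that $d(u,v)\ge j$ exactly when $B_r(u)$ and $B_{r'}(v)$ are disjoint. Let $N_j(u,v)$ be the number of edges of $\bG$ that join $S_r(u)$ to $S_{r'}(v)$. Define
\begin{gather*}
I_j(u,v)=\one\{d(u,v)\ge j\},\qquad P_{j,k}(u,v)=I_j(u,v)\one\{N_j(u,v)=k\},\\
\Lambda_j(u,v)=\big(\gl'Z_r(u)Z_{r'}(v)+\mu'M_r(u)M_{r'}(v)\big)/n .
\end{gather*}
Then $P_{j,0}=I_{j+1}$. For $k\ge1$ put
\[
F_e(u,v)=\one\{e\text{ joins }S_r(u)\text{ to }S_{r'}(v)\}\,P_{j,k-1}(u,v).
\]
When the two balls are disjoint, adding or deleting an edge between their outer spheres changes neither the balls nor the spheres, and changes $N_j$ by one. Therefore
\[
\sum_{e\in\bG}F_e(\bG-e)=kP_{j,k},\qquad \sum_ep_eF_e(\bG)=\Lambda_j\circ P_{j,k-1}.
\]

\emph{Step 2: decoupling.} Fix $k$. To certify $F_e(u,v)$, consider $d(u,v)$ and the four distances from $u$ and $v$ to the ends of $e$. Keep a shortest path for each of them that is at most $j$. If $d(u,v)\ge j$, then $N_j$ counts the edges between $B_r(u)$ and $B_{r'}(v)$, so it cannot increase under deletion. In that case also keep a path of length $j$ from $u$ to $v$ through each of $\min\{N_j,k\}$ of these edges. This is a certificate of size at most $(k+5)j$.

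To bound $\rho$, take all balls in $\bG$. By Lemma \ref{lm_growth}(a), every ball of radius $h$ has $\tO(\sqrt n)$ vertices. Since $\gamma<1/2$, it contains $\tO(1)$ sampled vertices. For $H\subseteq\bG$, the entry $F_e(H)(u,v)$ vanishes unless $e$ joins $B_h(u)$ to $B_h(v)$. So $\|F_e(H)\|\lesssim1$, and $F_e(H)F_e(H)^T$ is at most $\tO(1)$ times the coordinate projection on the nonzero rows of $F_e(H)$.

A given row $u$ is nonzero for at most $|B_h(u)|\sum_v|B_h(v)|\lesssim mn$ pairs $e$. The same holds for columns. Thus $\rho\lesssim\sqrt m$, and $\rho$ is always bounded by a power of $n$. Apply Lemma \ref{lm_dec} given the labels and the sample. Markov's inequality and a union bound over $j$ yield
\begin{equation}\label{eq_stein}
kP_{j,k}\approx\Lambda_j\circ P_{j,k-1}.
\end{equation}

\emph{Step 3: solving the recursion.} For vectors $x,y$ we have $\|(xy^T)\circ B\|\le\|x\|_\infty\|y\|_\infty\|B\|$. Hence $B\mapsto\Lambda_j\circ B$ has norm $\tO(\gl^j/n)=\tO(n^{-\delta})$.

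Given two disjoint balls, exposed by processing their interiors, $N_j(u,v)$ is Poisson with mean $\Lambda_j(u,v)\lesssim n^{-\delta}$. So whp $I_j=\sum_{k\le k_0}P_{j,k}$ for all $j$, where $k_0=\lceil3/\delta\rceil$. Iterating \eqref{eq_stein} gives
\[
I_j\approx\sum_{k\le k_0}\frac{\Lambda_j^k}{k!}\circ I_{j+1}\approx e^{\Lambda_j}\circ I_{j+1}.
\]
The maps $B\mapsto e^{-\Lambda_j}\circ B$ have norm at most $1+\tO(n^{-\delta})$, and there are $O(\log n)$ of them. Hence $I_{\ell+1}\approx e^{-\Lambda}\circ I_1$, where $\Lambda=\sum_{j\le\ell}\Lambda_j$. Now $I_1$ is $\one\one^T$ minus the identity, and $A=\one\one^T-I_{\ell+1}$. Therefore
\begin{equation}\label{eq_A}
A\approx\one\one^T-e^{-\Lambda}.
\end{equation}

\emph{Step 4: the eigenvector.} Let $\mathbf w=(W_h(u_i))_i$ and $\mathbf y=(Y_h(u_i))_i$. By Lemma \ref{lm_growth}(c), entrywise,
\[
\Lambda=\nu_1\mathbf w\mathbf w^T+\nu_2\mathbf y\mathbf y^T+\tO(n^{-1/4}).
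\]
An entrywise error of this size has norm $\tO(mn^{-1/4})=\tO(\sqrt m)$. By \eqref{eq_delta},
\[
\nu_1\asymp n^{-\delta},\qquad|\nu_2|\asymp n^{-(1-\beta+\beta\delta)}\asymp\nu_1^{q+1/2},\qquad m|\nu_2|\ge\sqrt m\,n^c
\]
for some $c>0$. Expand the exponential in \eqref{eq_A}. The omitted terms have entries $\tO(\nu_1^{q+1}+\nu_1|\nu_2|)$. So whp
\begin{equation}\label{eq_expand}
A=\sum_{k=1}^q\frac{(-1)^{k+1}\nu_1^k}{k!}\,\mathbf w^k(\mathbf w^k)^T+\nu_2\mathbf y\mathbf y^T+E,\qquad\|E\|=o(m|\nu_2|).
\end{equation}

By Lemma \ref{lm_local}, the Gram matrix of $\mathbf w,\dots,\mathbf w^q$, divided by $m$, tends to $[\E W^{k+k'}]_{k,k'=1}^q$. This is positive definite because $W$ has infinite support. So the sum in \eqref{eq_expand} has rank $q$, and its nonzero absolute eigenvalues are at least of order $m\nu_1^q\gg m|\nu_2|$. Also $\|\mathbf y\|^2/m\to\E Y^2$ and $\langle\mathbf y,\mathbf w^k\rangle/m\to\E YW^k=0$.

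Lemma \ref{lm_pert} now gives $\|\hat Y\mp\mathbf y\|=o(\sqrt m)$ for one choice of sign. Moreover $\|A-\nu_1\mathbf w\mathbf w^T\|=o(m\nu_1)$ and $\langle\mathbf w,\one\rangle/m\to1$, so $\|\hat W-\mathbf w\|=o(\sqrt m)$.

The sign of $\E[\gs_o\mid W,Y]$ is odd in $Y$. Approximate it in $L^1$ by a piecewise linear Lipschitz function $f$ with values in $[-1,1]$, odd in its second argument, so that $\E[\gs_of(W,Y)]\ge\ocen-\zeta$. By Lemma \ref{lm_local}, $|m^{-1}\sum_i\gs_{u_i}f(\hat W_i,\hat Y_i)|$ tends in probability to $|\E[\gs_of(W,Y)]|$. The random rounding changes the overlap by $O(m^{-1/2})$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm_alg2}}
We use the parameters of Algorithm 2. A \emph{star with center $w$} is a subset of $U$ whose members are at distance $R$ from $w$ and at distance $2R$ from each other.

For distinct vertices $w,z$, let $N(w,z)$ be the set of $x$ for which some $v\in U\setminus\{w\}$ satisfies $d_{G-w}(x,v)\le R$ and $d_{G-w}(v,z)\le L$. This set does not depend on the edges at $w$. Since $U$ is independent of $G$, Lemma \ref{lm_growth}(a) gives
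\begin{equation}\label{eq_N}
|N(w,z)|\le|U\cap B_L(z)|\max_v|B_R(v)|\lesssim\frac{m_1\gl^L}n\gl^R\lesssim n^{1-\gve}.
\end{equation}

\begin{lemma}\label{lm_star}
Whp, for every star $K$ with center $w$ and $|K|\ge s$, and every vertex $z$,
\begin{equation}\label{eq_star}
\min\Big\{L,\max_{v\in K}d(z,v)\Big\}=\min\{L,R+d(z,w)\}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq_N}, $w$ has $s$ neighbors in $N(w,z)$ with probability at most $n^{-\gve s+o(1)}=o(n^{-2})$. So whp this happens for no pair $w,z$.

The triangle inequality gives $\le$ in \eqref{eq_star}. Suppose that the inequality is strict. Then every $v\in K$ is joined to $z$ by a path of length less than $L$ that avoids $w$. Let $x_v$ be the neighbor of $w$ on a shortest path from $w$ to $v$. Then $x_v\in N(w,z)$. The $x_v$ are distinct, since the members of $K$ are $2R$ apart. This is a contradiction.
\end{proof}

\begin{lemma}\label{lm_center}
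Whp every set listed in Step 1 of Algorithm 2 is a star with a unique center.
\end{lemma}
\begin{proof}
Fix a set $K$ of $k$ vertices, and process all vertices within distance $R-2$ of $K$. This reveals the set $S$ of vertices at distance $R-1$ from $K$, and $|S|\lesssim\gl^R$. Call a vertex \emph{double} if it is at distance at least $R$ from $K$ and has at least two neighbors in $S$.

The edges that decide this are unexposed. Given the labels, the number of double vertices is therefore a sum of independent indicators, with mean $O(|S|^2/n)\lesssim n^{-6\gve}$. It reaches $sk$ with probability at most $n^{-6\gve sk+o(1)}=o(n^{-k})$. So whp no $k$-set has $sk$ double vertices.

Now let $K$ be a listed set. For each pair in $K$ take the midpoint of a shortest path. By the triangle inequality it is at distance at least $R$ from all of $K$, so it is double. If no vertex were at distance $R$ from $s$ members of $K$, there would be at least $\binom k2/\binom s2\ge k^2/s^2=sk$ distinct midpoints.

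Hence $K$ contains a star of size $s$, with some center $w$. For any other $z\in K$, \eqref{eq_star} gives $2R=R+d(z,w)$, since $2R<L$. So $w$ is a center of $K$. For a second center $z$, \eqref{eq_star} gives $d(z,w)=0$.
\end{proof}

Let $\cH$ be the set of centers of stars of size $k$. If $K,K'$ are listed sets with centers $w,w'$, two applications of \eqref{eq_star} give
\[
\min\{L-2R,\hat d(K,K')\}=\min\{L-2R,d(w,w')\}.
\]
Here $L-2R\ge4\gve T-1$. So whp the classes in Step 2 correspond bijectively to $\cH$, and the values of $\hat d$ used in Steps 3 and 4 are the true distances.

Next we show that membership in $\cH$ is essentially local. Let $\mathcal E_t(w)$ be the event that $B_t(w)$ is a tree in which at least $k$ neighbors of $w$ have descendants at depth $t$.

\begin{lemma}\label{lm_hub}
For a uniform vertex $w$, $\lim_{t\to\infty}\limsup_{n\to\infty}\Pr[\{w\in\cH\}\,\triangle\,\mathcal E_t(w)]=0$.
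\end{lemma}
\begin{proof}
By Theorem \ref{thm_couple}, we may assume that $B_R(w)$ agrees with the first $R$ generations of $\cT$. Then $w\in\cH$ implies $\mathcal E_t(w)$.

Conversely, suppose that $\mathcal E_t(w)$ holds. Outside an event whose probability vanishes as $t\to\infty$, at least $k$ branches of $\cT$ survive. Whp each of them has at least $\gl^R/\log n$ vertices at depth $R$. Since $m_1\gl^R/n\asymp n^\gve$, whp each has a member of $U$ at that depth.

For $x\ne w$, let $v(x)$ be the first member of $U$ at distance $R-1$ from $x$ in $G-w$, if there is one. Call a pair $x\neq x'$ \emph{bad} if $d_{G-w}(v(x),v(x'))\le L$. Then $x'\in N(w,v(x))$, so by \eqref{eq_N} there are $\tO(n^{2-\gve})$ bad pairs. They do not depend on the edges at $w$, so whp no two neighbors of $w$ form a bad pair.

For the $k$ neighbors $x$ found above, the vertices $v(x)$ are at distance $R$ from $w$. A path between two of them has length at least $2R$ if it uses $w$, and more than $L$ otherwise. So they form a star with center $w$.
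\end{proof}

\emph{The eigenvector.} By Lemma \ref{lm_growth}(c), the two eigenvectors in Theorem \ref{thm_SM} are asymptotically parallel to $(W_h(v))_v$ and $(Y_h(v))_v$. By Lemmas \ref{lm_local} and \ref{lm_hub}, the sums of $W_h^2$, $Y_h^2$ and $W_hY_h$ over $\cH$, divided by $n$, tend to the expectations of $W^2$, $Y^2$ and $WY$ on the event that $o$ is a hub. The first two limits are positive by \eqref{eq_moments}, and the third is zero by symmetry.

Restrict the spectral decomposition in Theorem \ref{thm_SM} to $\cH\times\cH$. This is the matrix of Step 3, and restriction does not increase the norm of the remainder. Lemma \ref{lm_pert}, with $q=1$, gives for one choice of sign
\begin{equation}\label{eq_hubY}
\frac1n\sum_{w\in\cH}\big(\hat Y(w)\mp Y_h(w)\big)^2\to0\quad\text{in probability.}
\end{equation}

\emph{Passage to the tree.} In $\cT$ the limit $Y(w)=\lim_tY_t(w)$ exists almost surely at every vertex. Let $O_r$ be the isomorphism class of the rooted metric space formed by $o$ and the hubs within distance $r$ of $o$, with each hub $w$ marked by $Y(w)$. Call $f$ \emph{admissible} if it takes values in $[-1,1]$, vanishes on all but finitely many underlying metric spaces, and is piecewise linear, Lipschitz and odd in the marks.

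We combine Lemmas \ref{lm_local} and \ref{lm_hub} with \eqref{eq_hubY}. For large $t$, outside a set of vertices of arbitrarily small density, membership in $\cH$ agrees with $\mathcal E_t$, and $\pm\hat Y$ is arbitrarily close to $Y_t$. The $r$-neighborhood of the exceptional set also has small density, because the sizes of balls of radius $r$ have bounded second moments. On $\cT$, the corresponding approximations converge almost surely at every vertex. Hence, for admissible $f$,
\[
\Big|\frac1n\sum_v\gs_vf(O_r(v))\Big|\to\big|\E[\gs_of(O_r)]\big|\quad\text{in probability.}
\]
The $u_i$ with $i>m_1$ are independent of $G$, $\gs$ and $U$. So the overlap of Algorithm 2 has the same limit.

Admissible rules approximate the sign of $\E[\gs_o\mid O_r]$ in $L^1$. Let $O_\infty=(O_r)_{r\ge1}$. By martingale convergence, it remains to prove that
\begin{equation}\label{eq_goal}
\E\big|\E[\gs_o\mid O_\infty]\big|\ge\otree .
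\end{equation}

\emph{The marks suffice.} The \emph{backbone} of $\cT$ is the set of vertices with infinitely many descendants. Every hub is in the backbone, and almost surely every backbone vertex has a hub among its descendants. The distances between vertices of a tree determine the subtree that they span. So $O_\infty$ determines the backbone, together with the marks on its hubs.

Let $w$ be a child of $x$, and delete the edge $xw$. Let $Y^\downarrow(w)$ and $Y^\uparrow$ be the limits of $Y_t(w)$ and $Y_t(x)$ in the two resulting trees. Then $Y(w)=Y^\downarrow(w)+Y^\uparrow/\mu$ and $Y(x)=Y^\uparrow+Y^\downarrow(w)/\mu$. Therefore
\[
Y^\downarrow(w)=\frac{Y(w)-Y(x)/\mu}{1-\mu^{-2}},
\]
which is determined by $O_\infty$ when $x$ and $w$ are both hubs.

Call a vertex \emph{rich} if it has at least $k$ children in the backbone. Rich vertices are hubs. If $x$ is rich, let $V(x)$ be the sum of $Y^\downarrow(w)$ over its rich children $w$. Otherwise put $V(x)=0$. Then $V(x)$ depends only on the labeled subtree of $x$, and it changes sign when all labels are reversed. By \eqref{eq_moments}, $\E[\gs_xV(x)]$ is $\theta$ times a positive number. So $\gs_x\mapsto V(x)$, for $x$ in generation $t$, are independent copies of one channel to which Theorem \ref{thm_YP} applies.

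By symmetry, the output $0$ has likelihood ratio 1. Branches outside the backbone produce only this output, so they do not affect the conditional mean $H_t$ in that theorem. Thus $H_t$ is a function of $O_\infty$, and
\[
\E\big|\E[\gs_o\mid O_\infty]\big|\ge\E[\gs_o\operatorname{sign}H_t]=\E|H_t|\to\otree .
\]
This proves \eqref{eq_goal}.\hfill$\square$

\section{Application}\label{sec_appl}
The table evaluates Theorem \ref{thm_main} for three models above the Kesten--Stigum threshold. The entries come from the formula; we report no simulations.
\begin{center}
\begin{tabular}{cc|cc|l}
$a$&$b$&$\beta$&$\gamma^*$&optimal overlap as $\gamma$ increases\\\hline
20&2&0.916&0.167&$0$, then $\ocen$, then $\otree$\\
10&2&0.774&0.453&$0$, then $\ocen$, then $\otree$\\
8&2&0.683&0.500&$0$, then $\otree$
\end{tabular}
\end{center}
The first row is the model simulated in \cite{RLRF}. Its small exponent is consistent with the success observed there with a few hundred vertices. By Theorem \ref{thm_zero}, that success cannot persist for uniform samples of bounded size as $n$ grows.

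\section{Conclusion}\label{sec_con}
Typical graph distances do carry the community structure, as Bhattacharyya and Bickel expected. It becomes visible in samples of about $n^{\gamma^*}$ vertices. Below $\sqrt n$ vertices, the distances say no more about the label of a vertex than the census of a distant sphere around it. Above $\sqrt n$ they say as much as the graph.

We have not treated the boundary exponents $\gamma=\gamma^*$ and $\gamma=1/2$, more than two communities, or degree corrections. The exponent in the running time of Algorithm 2 is large and grows as $\gamma\downarrow1/2$, so a practical method for that regime is still lacking.

\section*{Appendix: Branching Process Results}
\subsection*{A1. Proof of Lemma \ref{lm_growth}}
Condition on the labels. With overwhelming probability $|\sum_v\gs_v|\le\sqrt n\log n$. Fix $v$ and drop it from the notation. Given the exploration up to radius $t$, each $y\notin B_t$ joins $S_{t+1}$ independently. Its probability of doing so is at most $(\gl Z_t+\mu\gs_yM_t)/n$, and differs from this by $O(Z_t^2/n^2)$.

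The conditional means of $Z_{t+1}$ and $M_{t+1}$ are therefore $\gl Z_t$ and $\mu M_t$, up to an error
\[
O\big(Z_t|B_t|/n+Z_tn^{-1/2}\log n\big).
\]
The first term is not needed in the upper bound for $Z_{t+1}$, and it is at most $Z_t^{1/2}$ when $|B_t|\le n^{2/3}$. By Bernstein's inequality, the deviations from the means are at most $Z_t^{1/2}\log^2n$ with overwhelming probability. This proves (b).

It also gives $Z_{t+1}^{1/2}\le(\gl Z_t)^{1/2}+C\log^2n$ for all $t$, and iteration proves (a). For $t<h$, parts (a) and (b) give $W_{t+1}-W_t\lesssim\gl^{-t/2}$ and $Y_{t+1}-Y_t\lesssim\gl^{t/2}|\mu|^{-t}$. Summing these geometric series proves (c).

For (d), process vertices in breadth-first order. By Chernoff's bound, the following holds with overwhelming probability for all $n^\eta\le N\le\sqrt n$: if at least $N$ vertices are processed, the first $N$ find between $(\gl+1)N/2$ and $2\gl N$ new vertices. So, while $|B_t|\le\sqrt n$, we have $|B_{t+1}|\le C\max\{|B_t|,n^\eta\}$, and $|B_t|\ge n^\eta$ implies $Z_{t+1}\ge(\gl-1)|B_t|/2$. Since $Z_t<n^\eta$ for $t<\tau$, it follows that $|B_\tau|\le Cn^\eta$. The same argument applies to $\cT$.

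If $Z_\tau>0$, part (b) gives $Z_{\tau+i}=(1+o(1))\gl^iZ_\tau$ for $i\le h+1$. This proves the second bound, and shows that $Z_{\tau+h}\ge n^{1/2+\eta}/C$. Expose $B_{\tau(u)+h}(u)$ and $B_{\tau(v)+h}(v)$ by processing their interiors. If they meet, the bound on $d(u,v)$ holds. Otherwise the pairs between their outer spheres are unexposed, and one of them is an edge with probability at least $1-\exp(-n^{2\eta}/C)$.\hfill$\square$

\subsection*{A2. Proof of Lemma \ref{lm_local}}
Let $t_n=\lceil(\log\log n)^2\rceil$. By Lemma \ref{lm_growth}(c), $W_h(v)-W_{t_n}(v)$ and $Y_h(v)-Y_{t_n}(v)$ are $o(1)$ with overwhelming probability. By Theorem \ref{thm_couple}, the ball of radius $t_n$ can be coupled with $\cT$ outside an event of probability $O(n^{-c})$. The variables in $G$ are $\tO(1)$ and never exceed $n$ in absolute value, so the exceptional events contribute $o(1)$ to every moment.

The first assertion now follows from the $L^p$ convergence of the martingales on $\cT$. The same coupling shows that all moments of $W_h(v)$ and $Y_h(v)$ are bounded. The second assertion follows by truncating $g$ and replacing $h$ by a large fixed $t$. For the sample we also use that its members are independent and uniform given $(G,\gs)$.\hfill$\square$

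\subsection*{A3. Proof of Lemma \ref{lm_census}}
Let $C_r=\frac12(Z_r+M_r,Z_r-M_r)\in\mathbb N^2$. This is a Markov chain, and $C_0$ determines $\gs_o$. So $\E[\gs_o\mid C_r]=\E[\gs_o\mid C_r,C_{r+1},\dots]$, which converges to the conditional mean given the tail $\gs$-field of the chain. The pair $(W,Y)$ is tail measurable. We show that, conversely, every tail event $A$ is determined by $(W,Y)$ up to a null set. For one type, see \cite{Loo}.

Put $g_r(c)=\Pr[A\mid C_r=c]$. By L\'evy's zero-one law, $g_r(C_r)\to\one_A$. Let $C_r^*$ be a point of $\mathbb N^2$ nearest to $\frac12(\gl^rW+\mu^rY,\gl^rW-\mu^rY)$. The bounds on the martingale increments give $\E|C_r-C_r^*|^2=O(\gl^r)$. On extinction, $C_r=C_r^*=0$ for large $r$. On survival $Z_r\sim\gl^rW$ with $W>0$, so $|C_r-C_r^*|^2/Z_r$ is bounded in probability.

From a state $c\neq0$, the next state is a pair of independent Poisson variables whose means are linear in $c$ and at least $|c|/C$. The likelihood ratio of $\mathrm{Poi}(x')$ to $\mathrm{Poi}(x)$ has second moment $\exp((x'-x)^2/x)$. Since $g_r(c)$ is the mean of $g_{r+1}$ after one step from $c$, the Cauchy--Schwarz inequality gives, for $i\in\{0,1\}$,
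\[
|g_r(c')-i|\le\exp\big(C|c-c'|^2/|c|\big)\,|g_r(c)-i|^{1/2}.
\]
Hence $g_r(C_r^*)\to\one_A$ in probability, and $g_r(C_r^*)$ is a function of $(W,Y)$.\hfill$\square$

\subsection*{A4. Proof of Lemma \ref{lm_strict}}
By \eqref{eq_moments}, $\E[\gs_oY]=1$, so $\ocen>0$.

Let $H$ be the limit, as $t\to\infty$, of the conditional mean of $\gs_o$ given $\cT$ and the labels in generations $t,t+1,\dots$. By the Markov property, $\otree=\E|H|$. Since $(W,Y)$ is a function of these data for every $t$, we have $\ocen=\E|\E[H\mid W,Y]|\le\otree$. Equality would force the laws of $(W,Y)$ on $\{H>0\}$ and on $\{H<0\}$ to be mutually singular. We show that they are not.

Let $H_x$ be the analogue of $H$ for the subtree of $x$. Bayes' rule gives
\[
\artanh H=\sum_{x\text{ child of }o}\artanh(\theta H_x).
\]
Choose $c>0$ with $\Pr[H>c]=\Pr[H<-c]>0$, and an integer $N$ with $N\theta^2c>\artanh|\theta|$. Condition on the event that $o$ has $N+1$ children, of which the first has $N$ children and the others have one each. The grandchildren form two groups of size $N$: the children of the first child, and the rest.

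Let $A_+$ be the event that $H_x<-c$ throughout the first group and $H_x>c$ throughout the second. Let $A_-$ be the event with the groups reversed. Both have positive probability. On $A_+$ we have $\artanh H\ge N\theta^2c-\artanh|\theta|>0$. Likewise $H<0$ on $A_-$.

Exchanging the labeled subtrees of the two groups maps $A_+$ onto $A_-$. It does not change the census of any generation from the second on, so it preserves $(W,Y)$. It also preserves null sets, because every labeling of the grandchildren has positive probability and their subtrees are independent given those labels. So the laws of $(W,Y)$ on $A_+$ and on $A_-$ are equivalent, and $\ocen<\otree$.\hfill$\square$

\end{document}
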